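# A BOOSTING ALGORITHM WITH A NEARLY OPTIMAL NUMBER OF PIVOTS BASED ON LEMKE'S METHOD

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Maximum margin boosting is the matrix game defined by $A\in[-1,1]^{M\times N}$. We solve it by one run of Lemke's pivoting method on an enlarged and regularized polyhedron, whose random modifications are drawn without looking at the entries of $A$. With $n=M+N+1$ and $L=\log(n/\epsilon)$, accuracy $\epsilon$ takes $O(\min\{\epsilon^{-2}L^5,\ nL\})$ expected pivots. For comparable $M$ and $N$, this is optimal up to logarithms among methods that add at most one classifier per pivot. If every labeling of a subsample with margin $t$ can be fitted by $\kappa t^{-\theta}$ weak classifiers, for all $t$ and known $\kappa\ge1$, $1\le\theta\le2$, then $O(\kappa\epsilon^{-\theta}L^9)$ expected pivots suffice.

*Key words and phrases.* boosting, linear programming, Lemke's method, matrix games, Poisson process.

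## 1. INTRODUCTION

Boosting turns a pool of weak classifiers into a weighted vote. Choi, Jeong, Park, Seo and Min [8] proposed to optimize all the weights together, using conjugate directions that follow the faces of the simplex. Their analysis gives no iteration count, and its closing remark sets aside the steps that are cut short by the boundary. They also point to a link between the total weight and the size of the support.

These two matters meet in one question. A method that brings in one classifier at a time must change faces at least as often as there are classifiers in its answer. Can it manage with about that many changes? We study this for the limit of the problem of [8] as the total weight grows. That limit is the basic linear program of LPBoost [10, 14], and a change of face becomes a pivot.

Published pivot bounds are much larger than the support. Lemke's method [19] takes exponentially many pivots in the worst case [24], and a lexicographic version takes quadratically many on random linear programs [2]. Kelner and Spielman [17] obtained a weakly polynomial simplex algorithm by repeated perturbation and rescaling. Under Gaussian noise of size $\sigma$, the bound of Bach and Huiberts [7] for $d$ variables is $\sigma^{-1/2}d^{11/4}$ up to logarithms. The bounds of [6] for perturbed right-hand sides and of [20] for the Lasso path also grow superlinearly with the dimension. Yet an $\epsilon$-optimal vote needs only $O(\epsilon^{-2}\log M)$ classifiers [5], and fewer for simple base classes [4].

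This article closes the gap for a pivoting method on a modified polyhedron. We split each variable into copies, give each copy a random threshold and a diagonal term, and run Lemke's method once. Up to logarithms, the expected number of pivots is

- $\epsilon^{-2}$ for every matrix with entries in $[-1,1]$ (Theorem 1);
- $\kappa\epsilon^{-\theta}$ when the support needed at margin $t$ is at most $\kappa t^{-\theta}$, with $1\le\theta\le2$ (Theorem 2);
- $M+N$ at high accuracy, with only one logarithmic factor (Theorem 3).

Some modification is unavoidable for the first bound (Remark 2). Ours is independent of the entries of $A$, so no work is hidden in it. We do not obtain a polynomial pivot rule for unmodified linear programs, and we claim no speedup over first-order methods [13, 15] or interior point methods.

Several ingredients are classical. Following a piecewise linear monotone system through its breakpoints goes back to Katzenelson [16]. Our two choices of thresholds imitate the logit path [22] and the central path. The count in Theorem 3 is the number of rank-one updates in interior point methods with partial updating, such as [23]; here the updates are ordinary pivots on one fixed polyhedron. Lemma 6 is a stopping set identity in the spirit of [12, 25]. The contribution is to combine Poisson thresholds, which turn the pivot count into the length of a path, with diagonal terms, which keep that path short.

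Section 2 formulates the problem. Section 3 gives the algorithm and the upper and lower bounds, and section 4 works out examples.

## 2. MATHEMATICAL FORMULATION OF MAXIMUM MARGIN BOOSTING

Examples $x_i$, labels $y_i$ and weak classifiers $h_j$ define the matrix $a_{ij}=y_ih_j(x_i)$. We allow any $A\in[-1,1]^{M\times N}$. Let $\Delta_N$ be the probability simplex. The problem is

$$\text{maximize }\ \rho(w):=\min_i\,(Aw)_i\quad\text{subject to } w\in\Delta_N. \tag{2.1}$$

The soft margin of [8], with total weight $1/T$, satisfies

$$-\rho(w)\le T\,\mathrm{lse}(-Aw/T)\le-\rho(w)+T\log M,$$

so (2.1) is its limit as $T\to0$. We call $w$ *$\epsilon$-optimal* if $\rho(w)\ge\max\rho-\epsilon$. This is certified by any $p\in\Delta_M$ with

$$\mathrm{gap}(w,p):=\max_j\,(A^Tp)_j-\rho(w)\le\epsilon .$$

Throughout, $0<\epsilon\le1$, $n=M+N+1$ and $L=\log(n/\epsilon)$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Arithmetic is exact.

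We use the symmetrization of [11]. Put $\hat a_{ij}=(a_{ij}+2)/3\in[1/3,1]$ and

$$B=\begin{bmatrix}0&-\hat A^T&\mathbf 1\\ \hat A&0&-\mathbf 1\\ -\mathbf 1^T&\mathbf 1^T&0\end{bmatrix}.$$

This $n\times n$ matrix is skew-symmetric and has entries in $[-1,1]$.

**Lemma 1.** *(Symmetrization) Let $z=(a,b,c)\in\Delta_n$ satisfy $Bz\ge-\gamma\mathbf 1$ with $0\le\gamma\le1/100$. Then $w=a/(\mathbf 1\cdot a)$ and $p=b/(\mathbf 1\cdot b)$ satisfy $\mathrm{gap}(w,p)\le54\gamma$.*

*Proof.* Let $\alpha=\mathbf 1\cdot a$ and $\beta=\mathbf 1\cdot b$. The three blocks give $\beta/3\le c+\gamma$, $c\le\alpha+\gamma$ and $\alpha\le\beta+\gamma$. Hence $1\le5\alpha+7\gamma$, so $\alpha,\beta\ge1/6$. With $m=\min_i(\hat Aw)_i\le1$, we have $c\le\alpha m+\gamma\le\beta m+2\gamma$. Therefore

$$\max_j(\hat A^Tp)_j\le(c+\gamma)/\beta\le m+18\gamma.$$

Returning from $\hat A$ to $A$ triples the gap. □

**Definition 1.** *(Support profile) For $0<t\le1$, let $s(t)$ be the least integer $s\ge0$ with the following property. Whenever a set of rows $I$, signs $\sigma\in\{\pm1\}^I$ and a vector $\nu$ with $\|\nu\|_1\le1$ satisfy $\sigma_i(A\nu)_i\ge t$ on $I$, some $\nu'$ with at most $s$ nonzero entries satisfies $\sigma_i(A\nu')_i>0$ on $I$.*

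Thus $s(t)\le N$ classifiers suffice to fit any labeling of any subsample that has margin $t$. The profile does not depend on the given labels.

For $F\subset\mathbb R^m$, let $H_F(t)$ be the logarithm of the least size of a $t$-net of $F$ in the maximum norm. We write $H(t)$ when $F=\{B\nu:\|\nu\|_1\le1\}$.

Let $\mathrm{fat}_F(t)$ be the largest size of a set $I$ of coordinates with levels $\ell_i$ such that, for each $\sigma\in\{\pm1\}^I$, some $f^\sigma\in F$ has $\sigma_i(f_i^\sigma-\ell_i)\ge t$ on $I$. The covering theorem of [3] states that every $F\subset[-1,1]^m$ satisfies

$$H_F(t)\le C\,\big(1+\mathrm{fat}_F(c_0t)\big)\log^2(2m/t),\qquad 0<t\le 1. \tag{2.2}$$

**Lemma 2.** *(Nets) For $0<t\le1$,*

$$H(t)\le Ct^{-2}\log^2n\qquad\text{and}\qquad H(t)\le C\big(1+s(c_0t)\big)\log^5(n/t).$$

*Proof.* The first bound is Maurey's sampling argument. A vector $\nu$ with $\|\nu\|_1\le1$ is the mean of a random element of $\{0,\pm e_1,\dots,\pm e_n\}$. By Hoeffding's inequality, some average $\hat\nu$ of $r=\lceil2t^{-2}\log(4n)\rceil$ such elements has $\|B\nu-B\hat\nu\|_\infty\le t$. There are at most $(2n+1)^r$ averages.

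For the second bound, let $F$ and $F^*$ be the images of the unit $\ell_1$ balls under $A$ and $A^T$. Both are convex and symmetric, so replacing $f^\sigma$ by $(f^\sigma-f^{-\sigma})/2$ makes all levels zero.

By Sauer's lemma, combinations of $s$ fixed columns produce at most $(M+1)^s$ strict sign patterns on a set of rows. There are at most $N^s$ choices of columns. Hence $2^{\mathrm{fat}_F(t)}\le n^{2s(t)}$, and (2.2) gives

$$H_F(t)\le C\big(1+s(c_0t)\big)\log^3(n/t).$$

Next let $J$ attain $\mathrm{fat}_{F^*}(t)$. Choosing $\sigma$ to match the signs of $x$ shows that $\|Ax\|_\infty\ge t\|x\|_1$ for all $x$ supported on $J$. A $t/4$-net of $F$ therefore covers the unit $\ell_1$ ball of $\mathbb R^J$ by sets of diameter at most $1/2$. Comparing volumes gives $|J|\log2\le H_F(t/4)$. Now (2.2) bounds $H_{F^*}(t)$ by $C(1+s(c_0t))\log^5(n/t)$.

Finally, for $\nu=(a,b,c)$, knowing $Aa$, $A^Tb$, $\mathbf 1\cdot a$, $\mathbf 1\cdot b$ and $c$ within $t/2$ determines $B\nu$ within $t$. □

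## 3. COMPLEMENTARY PIVOTING METHOD

In this section we construct $z\ge0$ with a large total weight $\mathbf 1\cdot z=R$, while $Bz$ stays bounded below. Lemma 1 then applies to $z/R$.

**Definition 2.** *(Hinges) A hinge $l$ consists of an index $j(l)\in\{1,\dots,n\}$, a height $\xi_l\in\mathbb R$ and a number $\delta_l>0$. For a finite set of hinges, introduce variables $v_l$ and a free variable $u$, and put*

$$z_j=\sum_{l:\,j(l)=j}v_l,\qquad \tau=Bz+u\mathbf 1,\qquad r_l=\delta_lv_l+\tau_{j(l)}-\xi_l .$$

*The associated polyhedron is $P=\{(v,u):v\ge0,\ r\ge0\}$. The variables $v_l$ and $r_l$ are complements of each other.*

For fixed $u$, the conditions $v,r\ge0$ and $v\cdot r=0$ form a linear complementarity problem. The symmetric part of its matrix is $\mathrm{diag}(\delta_l)$, which is positive definite. Such a problem has a unique solution, which is a continuous and piecewise affine function of the constant term, with finitely many pieces [9]. Equivalently, $z=z(u)$ is the unique solution of

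$$z_j=\varphi_j(\tau_j),\qquad \varphi_j(t):=\sum_{l:\,j(l)=j}\frac{(\xi_l-t)^+}{\delta_l}. \tag{3.1}$$

A hinge is *active* if $\xi_l>\tau_{j(l)}$, and *tied* if $\xi_l=\tau_{j(l)}$. Let $D_j$ be the sum of $1/\delta_l$ over the active hinges of index $j$. The algorithm decreases $u$, so a dot denotes the derivative with respect to $-u$.

**Lemma 3.** *(Properties of the path)*

1. *At a fixed $u$, adding or deleting hinges with $\xi_l\le\tau_{j(l)}$ leaves $z$ and $\tau$ unchanged.*
2. *$z\cdot\tau=u\,(\mathbf 1\cdot z)$.*
3. *For almost every $u$,*
$$\sum_jD_j\dot\tau_j^2=\mathbf 1\cdot\dot z,\qquad \|\dot z\|_1=\sum_jD_j|\dot\tau_j|\le\sum_jD_j .$$
4. *As $u$ decreases from $\max_l\xi_l$, the weight $\mathbf 1\cdot z$ increases strictly from $0$ to $\infty$.*

*Proof.* In (1), the old solution still satisfies (3.1), and the solution is unique. Statement (2) follows from $z\cdot Bz=0$.

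For (3), we have $\dot z_j=-D_j\dot\tau_j$ and $\dot\tau=B\dot z-\mathbf 1$. Multiplying the second equation by $\dot z$ gives the first identity. By the Cauchy–Schwarz inequality,

$$\|\dot z\|_1^2\le\Big(\sum_jD_j\Big)(\mathbf 1\cdot\dot z)\le\Big(\sum_jD_j\Big)\|\dot z\|_1 .$$

For (4), some hinge is active whenever $u<\max_l\xi_l$. If $\mathbf 1\cdot\dot z=0$, then (3) gives $D_j\dot\tau_j=0$ for all $j$. Hence $\dot z=0$ and $\dot\tau=-\mathbf 1$, so all $D_j$ vanish, a contradiction. The slope is thus positive on every piece, including the last. □

We draw the hinges at random. For each index independently, the heights form a Poisson process on $\mathbb R$ with an integrable intensity $\mu(\xi)$. We set $\delta_l=\delta(\xi_l)$ for a given function $\delta$. A value of $u$ at which some hinge is tied is a *breakpoint*.

**Lemma 4.** *(Breakpoints are pivots) Almost surely, the path runs along edges of $P$, and its breakpoints are the vertices that it visits. These vertices are nondegenerate. At each of them, the complement of the variable that has just vanished starts to increase.*

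*Proof.* Condition on the number of hinges and their indices, so that the heights are independent and have densities.

Suppose that two hinges, of indices $j$ and $j'$, are tied at the same $u$. By Lemma 3(1), their pair of heights lies on the polygonal curve $u\mapsto(\tau_j,\tau_{j'})$ of the system without them. This has probability zero. Likewise, a hinge tied on an interval would have to take one of finitely many heights determined by the other hinges. So almost surely there are finitely many breakpoints, each with exactly one tied hinge.

Between breakpoints, exactly one member of each complementary pair vanishes. These equations determine $v$ from $u$, since the principal submatrices of the complementarity matrix are nonsingular. They therefore define a line, and the path follows an edge of $P$.

At a breakpoint exactly one more variable vanishes, and it would become negative further along the line. This point is a nondegenerate vertex. All other positive variables remain positive nearby, so the path can continue only by releasing the complement. □

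Thus the path is traced by Lemke's method with the all-ones covering vector. Every step uses the usual ratio test, decreases $u$ and increases $\mathbf 1\cdot z$.

---

**Algorithm 1** Boosting by complementary pivoting

**Input:** $A$, functions $\mu$ and $\delta$, a budget $R$, and a set $\mathcal G$ of hinge configurations with probability at least $1/2$.

**Output:** $w$ and $p$.

**Procedure:**

1. Draw the hinges, repeating until the configuration lies in $\mathcal G$.
2. Start at $v=0$, $u=\max_l\xi_l$. The variable $v_l$ of the highest hinge enters.
3. Increase the entering variable until $\mathbf 1\cdot z=R$ or a basic variable other than $u$ vanishes.
4. If $\mathbf 1\cdot z<R$, pivot, let the complement of the leaving variable enter, and go to step 3.
5. Write $z=(a,b,c)$, and return $w=a/(\mathbf 1\cdot a)$ and $p=b/(\mathbf 1\cdot b)$.

---

We count step 2 as a pivot. In the proofs below, $\mathbb E$ refers to the unconditioned Poisson process.

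**Lemma 5.** *(Number of pivots) Let $U$ be an interval that contains every breakpoint of the run, for every configuration in $\mathcal G$. Let $\mathcal G'$ be an event containing every configuration obtained from one in $\mathcal G$ by deleting a hinge. Then the expected number of pivots is at most*

$$2\int_U\mathbb E\Big[1_{\mathcal G'}\,1_{\{\mathbf 1\cdot z\le R\}}\sum_j\mu(\tau_j)\,|\dot\tau_j|\Big]\,du. \tag{3.2}$$

*Proof.* For a configuration $\Pi$, put

$$g(j,\xi,\Pi)=1_{\mathcal G'}(\Pi)\cdot\#\{u\in U:\ \tau_j(u;\Pi)=\xi,\ \mathbf 1\cdot z(u;\Pi)\le R\}.$$

Deleting a tied hinge does not change the solution at that $u$. For $\Pi\in\mathcal G$, the number of pivots is therefore at most

$$\sum_{(j,\xi)\in\Pi}g\big(j,\xi,\Pi\setminus\{(j,\xi)\}\big).$$

By the Mecke equation [18, Chapter 4], the expectation of this sum is $\sum_j\int\mathbb E\,g(j,\xi,\Pi)\,\mu(\xi)\,d\xi$. Substitute $\xi=\tau_j(u)$ on each affine piece. Constant pieces affect only a null set of heights. Conditioning on $\mathcal G$ costs a factor of at most two. □

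Lemma 3 controls the velocities of indices with active hinges, whereas (3.2) involves all indices. The next lemma connects the two. Let $k_j$ be the number of active hinges of index $j$, and let $q_j=\int_{\tau_j}^\infty\mu$. We write $k(J)$ and $q(J)$ for their sums over a set $J$ of indices.

**Lemma 6.** *(Active hinges as a sample) For fixed $u$ and $J$,*

$$\mathbb E\exp\big(q(J)/2-k(J)\big)\le1.$$

*Proof.* Color each hinge with index in $J$ red, independently with probability $1/2$. The red hinges and the others form independent Poisson processes. Let $\tau^0$ and $q^0$ belong to the system without the red hinges, and let $E$ be the event that no red hinge is active in the full system.

By Lemma 3(1), $E$ occurs exactly when no red hinge lies above $\tau^0$, and then $\tau=\tau^0$. Given the other hinges, $E$ has probability $e^{-q^0(J)/2}$. Given all the hinges without their colors, it has probability $2^{-k(J)}$. Thus

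$$\mathbb E\big[2^{-k(J)}e^{q(J)/2}\big]=\mathbb E\big[1_E\,e^{q^0(J)/2}\big]=1 .\qquad\square$$

We will use the following consequence of the union bound. If $\mathbb Ee^{X_i}\le1$ for $i=1,\dots,m$, then $\mathbb P(\max_iX_i>\log m+t)\le e^{-t}$, and hence

$$\big\|\max_iX_i^+\big\|_{L^2}\le\log m+2. \tag{3.3}$$

**Proposition 1.** *(Exponential heights) Let $R\ge1$, and let $K\ge4\log(4n)$ satisfy*

$$K\ge\sum_{i\ge0:\ 2^i\le R}2^i\big(H(2^i/R)+2\big). \tag{3.4}$$

*Take $\mu(\xi)=Ke^{-\xi}$ on $[0,\infty)$ and $\delta=K/R$. Let $\mathcal G$ be the event that each index has at least $K/4$ hinges and no height exceeds $\Lambda=\log(4nK)$. Then Algorithm 1 ends with $Bz\ge-(\Lambda+4)\mathbf 1$, after at most $CK\Lambda$ pivots in expectation.*

*Proof.* Each index has a Poisson number of hinges with mean $K$, which is below $K/4$ with probability at most $e^{-K/4}\le1/(4n)$. The expected number of heights above $\Lambda$ is $1/4$. Hence $\mathbb P(\mathcal G)\ge1/2$.

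On $\mathcal G$, the inequality $\tau_j<-4$ would force $z_j>R$. Thus $\tau\ge-4\cdot\mathbf 1$ during the run, and Lemma 3(2) gives $-4\le u\le\Lambda$. This proves the bound on $Bz=\tau-u\mathbf 1$.

We apply Lemma 5 with $U=[-4,\Lambda]$ and no restriction $\mathcal G'$. Since $\mu(\tau_j)\le q_j$, it suffices to prove, for almost every fixed $u$, that

$$\mathbb E\Big[1_{\{\mathbf 1\cdot z\le R\}}\sum_jq_j|\dot\tau_j|\Big]\le CK. \tag{3.5}$$

Put $k=\sum_jk_j$ and $Q=\sum_jq_j$. For $t_i=2^i/R\le1$, fix a smallest $t_i$-net $\mathcal N_i$ of $\{B\nu:\|\nu\|_1\le1\}$.

*Step 1: few hinges are active.* For $f\in\mathcal N_0$, put $\hat\tau=Rf+u\mathbf 1$. Let $n_1(f)$ count the hinges with $\xi_l>\hat\tau_{j(l)}-1$, and let $n_2(f)$ count those with $\xi_l>\hat\tau_{j(l)}+2$. Their means satisfy $m_2\ge e^{-3}m_1$. Since $n_1-n_2$ and $n_2$ are independent Poisson variables,

$$\log\mathbb E\,e^{n_1/40-n_2}=e^{1/40}\big[m_1(1-e^{-1/40})-m_2(1-e^{-1})\big]\le0 .$$

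By (3.3) and (3.4), $W=\max_f(n_1(f)/40-n_2(f))^+$ has $\|W\|_{L^2}\le K$.

If $\mathbf 1\cdot z\le R$, some $f\in\mathcal N_0$ gives $\|\tau-\hat\tau\|_\infty\le1$. Then $k\le n_1(f)$. Each hinge counted by $n_2(f)$ contributes more than $R/K$ to $\mathbf 1\cdot z$, so $n_2(f)\le K$. Therefore $k\le40(K+W)$.

Lemma 6, with $J$ the set of all indices, gives $\|(Q/2-k)^+\|_{L^2}\le2$. Consequently

$$\big\|1_{\{\mathbf 1\cdot z\le R\}}\,(k+Q)\big\|_{L^2}\le CK. \tag{3.6}$$

*Step 2: active hinges control every direction.* For $f\in\mathcal N_i$, let $J_f=\{j:|f_j|>2t_i\}$, and put

$$Y_i=\max_{f\in\mathcal N_i}\big(q(J_f)/2-k(J_f)\big)^+ .$$

Lemma 6, (3.3) and (3.4) give

$$\Big\|\sum_i2^iY_i\Big\|_{L^2}\le K. \tag{3.7}$$

Take any $\nu$ with $\|\nu\|_1\le1$, and write $b_j=|(B\nu)_j|\le1$. If $f\in\mathcal N_i$ is within $t_i$ of $B\nu$, then $\{b_j>3t_i\}\subset J_f\subset\{b_j>t_i\}$. Hence

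$$q(\{b_j>3t_i\})\le2k(\{b_j>t_i\})+2Y_i .$$

For $0\le b\le1$, we have $b\le3/R+\sum_i3t_i1_{\{b>3t_i\}}$ and $\sum_it_i1_{\{b>t_i\}}\le2b$. Summing over the scales and using homogeneity, we obtain, simultaneously for all $\nu\in\mathbb R^n$,

$$\sum_jq_j|(B\nu)_j|\le12\sum_jk_j|(B\nu)_j|+\frac{\|\nu\|_1}{R}\Big(3Q+6\sum_i2^iY_i\Big). \tag{3.8}$$

*Step 3: the direction of the path.* Here $D_j=k_jR/K$. Lemma 3(3) gives $\|\dot z\|_1\le kR/K$ and $\sum_jk_j|\dot\tau_j|\le k$. Since $B\dot z=\dot\tau+\mathbf 1$, it follows that $\sum_jk_j|(B\dot z)_j|\le2k$. Taking $\nu=\dot z$ in (3.8) yields

$$\sum_jq_j|\dot\tau_j|\le Q+24k+\frac kK\Big(3Q+6\sum_i2^iY_i\Big).$$

Now (3.5) follows from (3.6), (3.7) and the Cauchy–Schwarz inequality. □

**Theorem 1.** *(Arbitrary weak classifiers) There are parameters, depending only on $n$ and $\epsilon$, with which Algorithm 1 returns $\mathrm{gap}(w,p)\le\epsilon$ for every $A\in[-1,1]^{M\times N}$, after at most $C\epsilon^{-2}L^5$ pivots in expectation.*

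*Proof.* By the first bound of Lemma 2, Proposition 1 applies with $K=CR^2\log^2n$. Then $\Lambda+4\le C\log(nR)$. Take $R=C_1L/\epsilon$, where the absolute constant $C_1$ is so large that $(\Lambda+4)/R\le\epsilon/100$. Lemma 1 gives the accuracy, and $K\Lambda\le C\epsilon^{-2}L^5$. □

**Theorem 2.** *(Support size controls the pivots) Let $\kappa\ge1$ and $1\le\theta\le2$. There are parameters, depending only on $n,\epsilon,\kappa,\theta$, with the following property. If $A\in[-1,1]^{M\times N}$ satisfies $s(t)\le\kappa t^{-\theta}$ for all $0<t\le1$, then Algorithm 1 returns $\mathrm{gap}(w,p)\le\epsilon$ after at most $C\kappa\epsilon^{-\theta}L^9$ pivots in expectation.*

*Proof.* Since $s(t)\le n$, we may assume $\kappa\le n$. By the second bound of Lemma 2, the sum in (3.4) is at most

$$C\kappa R^\theta\log^5(nR)\sum_{i\ge 0:\ 2^i\le R}2^{i(1-\theta)}\le C\kappa R^\theta\log^6(nR).$$

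Take the right side as $K$. Again $\Lambda+4\le C\log(nR)$, so $R=C_1L/\epsilon$ gives the accuracy for a large absolute constant $C_1$. Finally, $K\Lambda\le C\kappa\epsilon^{-\theta}L^{\theta+7}$. □

For high accuracy we use different hinges. Given a large $R$, take

$$\mu(\xi)=5/\xi\ \text{ on }[R^{-2},R^2],\qquad\delta(\xi)=\xi^2. \tag{3.9}$$

Each hinge then contributes at most $1/4$ to $z\cdot\tau$, because $t(\xi-t)^+/\xi^2\le1/4$. Let $\mathcal G'$ be the event that every index has a hinge above $6R$.

Although $\tau_j$ depends on the hinges, the next lemma shows that $\varphi_j$ behaves like the hyperbola $1/t$ at that point.

**Lemma 7.** *(Centrality) Under (3.9), fix $u>0$ and $j$, and let $E_j(u)=\mathcal G'\cap\{R^{-2}\le\tau_j\le3R\}$. Then $D_j>0$ on $E_j(u)$, and*

$$\mathbb E\,(z_j\tau_j)^+\le C,\qquad \mathbb E\Big[\frac{1_{E_j(u)}}{D_j\tau_j^2}\Big]\le C .$$

*Proof.* We first find a reference scale that is independent of the hinges of index $j$. For $c\ge0$, let $z^c$ have $j$-th coordinate $c$ and satisfy (3.1) at the other indices, with $\tau^c=Bz^c+u\mathbf 1$. This is again a positive definite complementarity problem, so $z^c$ is unique and continuous in $c$. If $m$ counts the hinges of the other indices, then

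$$c\,\tau_j^c=u(\mathbf 1\cdot z^c)-\sum_{i\ne j}z_i^c\tau_i^c\ge uc-m/4 .$$

Hence there is a least $c>0$ with $c\,\tau_j^c=1$. Put $\bar\tau=1/c$.

By skew-symmetry, $(z-z^c)\cdot(\tau-\tau^c)=0$. The terms with $i\ne j$ are nonpositive, because $\varphi_i$ is nonincreasing. With $t=\tau_j/\bar\tau$ and $\omega=z_j\bar\tau$, we obtain

$$(\omega-1)(t-1)\ge0. \tag{3.10}$$

Extend the heights of index $j$ by independent points to a Poisson process of intensity $5/\xi$ on $(0,\infty)$, and divide all its points by $\bar\tau$. Given the other indices, the resulting points $\zeta$ form a Poisson process of the same intensity. The number $\omega$ is the sum of $(\zeta-t)^+/\zeta^2$ over the points that come from actual hinges.

Let $\zeta^+(x)$ be the first point above $x>0$, and let $\zeta^-$ be the last point below $1/2$. Put

$$X=\sum_{\zeta>1}\zeta^{-1/2},\qquad Y=\sup_{x\ge1}\frac{\zeta^+(x)}{x^2}.$$

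The $r$-th cumulant of $X$ is $10/r$, so all its moments are finite. Each of $\zeta^+(x)/x$ and $1/(2\zeta^-)$ exceeds $y\ge1$ with probability $y^{-5}$, and so has fourth moment $5$. Since $Y\le\sup_{i\ge0}4^{-i}\zeta^+(2^{i+1})$, we get $\mathbb EY^4\le80\sum_i16^{-i}$.

By (3.10) there are two cases.

*Case $t\ge1$ and $\omega\ge1$.* Here $1\le\omega\le\sum_{\zeta>t}\zeta^{-1}\le Xt^{-1/2}$. Therefore

$$t\le X^2,\qquad t\omega\le X^2,\qquad \zeta^+(t)/t\le YX^2 .$$

*Case $t\le1$ and $\omega\le1$.* Here $t\omega\le1$. Suppose in addition that $E_j(u)$ holds. A hinge above $6R\ge2\tau_j$ gives $z_j\ge1/(2R^2)$, so $\bar\tau\le2R^2$. If $\zeta^-\ge2t$, then $\bar\tau\zeta^-\in[2\tau_j,R^2]$ is an actual hinge. It contributes at least $1/(2\zeta^-)>1$ to $\omega$, which is impossible. Hence $t>\zeta^-/2$ and

$$\zeta^+(t)/t\le2Y/\zeta^- .$$

In both cases $z_j\tau_j=t\omega\le1+X^2$, which proves the first bound. On $E_j(u)$, the point $\bar\tau\zeta^+(t)$ is an actual hinge, and it is active. Thus $D_j>0$ and

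$$\frac1{D_j\tau_j^2}\le\Big(\frac{\zeta^+(t)}t\Big)^2\le Y^2\Big(X^2+\frac2{\zeta^-}\Big)^2 .$$

The right side has bounded expectation by the Cauchy–Schwarz inequality. □

**Theorem 3.** *(High accuracy) There are parameters, depending only on $n$ and $\epsilon$, with which Algorithm 1 returns $\mathrm{gap}(w,p)\le\epsilon$ for every $A\in[-1,1]^{M\times N}$, after at most $Cn\log(n/\epsilon)$ pivots in expectation.*

*Proof.* Use (3.9) with $R=C_1n^2/\epsilon$. Let $\mathcal G$ be the event that every index has a hinge below $1/(2R)$ and two hinges above $6R$, and that there are at most $4R$ hinges in all. These three counts are Poisson with means $5\log(R/2)$, $5\log(R/6)$ and $20n\log R$. For a large absolute constant $C_1\ge100$, the union bound and Markov's inequality give $\mathbb P(\mathcal G)\ge1/2$. Deleting one hinge from a configuration in $\mathcal G$ leaves it in $\mathcal G'$.

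Suppose that $\mathcal G$ holds. If $\tau_j\le R^{-2}/2$, the lowest hinge of index $j$ would force $z_j>R$. Thus all $\tau_j$ exceed $R^{-2}/2$ during the run, and Lemma 3(2) gives $u\in U:=[R^{-2}/2,R^2]$. At the end, $uR=z\cdot\tau\le R$. Hence $Bz\ge-\mathbf 1$, and Lemma 1 gives the accuracy.

It remains to estimate (3.2). First let $u\ge2R$. On $\{\mathbf 1\cdot z\le R\}$, we have $\tau_j\ge u/2\ge R$ for all $j$. Lemma 3(3) then gives

$$|\dot\tau_j|\le1+\|\dot z\|_1\le1+\sum_{l:\ \xi_l>R}\xi_l^{-2}.$$

The right side has expectation at most $1+5n/(2R^2)\le2$. The integrand of (3.2) is therefore at most $20n/u$, and this range contributes at most $Cn\log R$.

Now let $u\le2R$. Then $\tau_j\le3R$ on $\{\mathbf 1\cdot z\le R\}$, so the $j$-th term of (3.2) vanishes outside $E_j(u)$. For every $h>0$, Lemmas 3 and 7 give

$$\mathbb E\int_h^{2h}\sum_jD_j\dot\tau_j^2\,du\le\mathbb E\,[\mathbf 1\cdot z(h)]=\frac{\mathbb E\,[z(h)\cdot\tau(h)]}h\le\frac{Cn}h .$$

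By the Cauchy–Schwarz inequality and the second bound of Lemma 7,

$$\mathbb E\int_h^{2h}\sum_j1_{E_j(u)}\frac{5|\dot\tau_j|}{\tau_j}\,du\le5\Big(\frac{Cn}h\Big)^{1/2}(Cnh)^{1/2}\le Cn .$$

At most $C\log R$ such intervals cover $[R^{-2}/2,2R]$, and $\log R\le CL$. □

**Corollary 1.** *(Exact optimum) Let $A$ be an integer matrix, and let $\Gamma$ bound the absolute values of all minors of $\begin{bmatrix}A&-\mathbf 1\\ \mathbf 1^T&0\end{bmatrix}$. An exact maximizer of (2.1) is found with $O(n\log(n\Gamma))$ expected pivots and at most $N$ rounding steps. For $A\in\{\pm1\}^{M\times N}$, the expected number of pivots is $O(MN\log n)$.*

*Proof.* Apply Theorem 3 to $A/\Gamma$ with $\epsilon=\Gamma^{-3}/2$. The point $(w,\rho(w))$ lies on a bounded face of $\{(w,\rho):w\in\Delta_N,\ Aw\ge\rho\mathbf 1\}$. A rounding step moves within the current face, without decreasing $\rho$, until a smaller face is reached. At most $N$ steps lead to a vertex whose value is within $\Gamma^{-2}/2$ of the optimum. By Cramer's rule, distinct vertex values differ by at least $\Gamma^{-2}$, so this vertex is optimal.

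For a sign matrix, Hadamard's inequality allows $\log\Gamma\le C\min(M,N)\log n$. □

Since linear programming reduces to matrix games [1], the method is also a weakly polynomial algorithm for linear programming.

We turn to lower bounds. Algorithm 1 starts with no classifier and adds at most one per pivot, so its pivot count is at least the support size of its output. Up to an additive constant, the same holds for any simplex or active set method that starts with one classifier and adds them singly. Support bounds of the following kind are standard [4, 5].

**Proposition 2.** *(Lower bounds) Let $\epsilon\le1/2$.*

1. *For all $M\ge2$ and $N\ge1$, there is $A\in\{\pm1\}^{M\times N}$ for which every $\epsilon$-optimal weight has at least $\min\{M,N,\epsilon^{-2}\}/32$ nonzero entries.*
2. *Suppose that the set of columns of $A$ is closed under negation. After suitably deleting and negating rows, every $\epsilon$-optimal weight has at least $s(2\epsilon)$ nonzero entries. These operations do not increase the support profile.*

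*Proof.* For (1), let $m=4^r$ be the largest power of four not exceeding $\min\{M/2,N,\epsilon^{-2}\}$. Let $G$ be the $r$-th Kronecker power of the $4\times4$ matrix $\mathbf 1\mathbf 1^T-2I$. Then $G^TG=mI$ and $G\mathbf 1=\sqrt m\,\mathbf 1$.

Stack $G$ on $-G$, so that $\rho(w)=-\|Gw\|_\infty$. The uniform weight has margin $-m^{-1/2}$. A weight with $k$ nonzero entries has $\|Gw\|_\infty\ge\|w\|_2\ge k^{-1/2}$. Since $\epsilon\le m^{-1/2}$, an $\epsilon$-optimal weight needs $k\ge m/4$. Repeat rows and columns to reach the size $M\times N$.

For (2), choose $I$ and $\sigma$ in Definition 1 that require $s(2\epsilon)$ columns. The resulting instance has optimal margin at least $2\epsilon$, so every $\epsilon$-optimal weight has positive margin on it. The last assertion is immediate from the definition. □

Thus, for comparable $M$ and $N$, Theorems 1 and 3 determine the worst-case number of pivots up to powers of $L$. It is $\min\{n,\epsilon^{-2}\}$. Theorem 2 is optimal in the same sense for each negation-closed base class whose profile has order $\kappa t^{-\theta}$ at $t=2\epsilon$.

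**Remark 1.** The copies do not enlarge the linear systems. On the set $S=\{j:D_j>0\}$, the direction solves $(B_{SS}+D_S^{-1})\dot z_S=\mathbf 1$. A pivot changes one diagonal entry, or adds or removes one row and column. Once the heights are sorted, a pivot costs $O(n(1+|S|))$ arithmetic operations and reads at most one new row or column of $A$.

**Remark 2.** No pivot rule achieves Theorem 1 on the unmodified polyhedron of (2.1). Take $N=2$ and rows $((1-i/M)^2,(i/M)^2)$. Then

$$\rho(t,1-t)=t(1-t)+\min_i\,(t-i/M)^2 .$$

The vertices form a path, with the inner ones spaced $1/M$ apart in $t$. Starting from either single classifier, every edge path needs $\Omega(M)$ pivots to become $1/16$-optimal.

## 4. EXAMPLES

The examples in this section are worked out by hand. No numerical experiments are reported.

### 4.1. A path in three variables.

For $A=[1]$, we have $B(a,b,c)=(c-b,\ a-c,\ b-a)$. Give the three indices one hinge each, with heights $3,2,0$ and $\delta=1$. The path is as follows.

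| Range of $u$ | $z(u)$ | Entering variable |
|---|---|---|
| $[3/2,\ 3]$ | $(3-u,\ 0,\ 0)$ | $a$ |
| $[1,\ 3/2]$ | $(3/2,\ 0,\ 3/2-u)$ | $c$ |
| $(-\infty,\ 1]$ | $(5/2-u,\ 1-u,\ 3/2-u)$ | $b$ |

On the last edge, $Bz=(1/2,1,-3/2)$ stays constant while the total weight grows. Hence $z/R$ has error $3/(2R)$ after three pivots, for every $R\ge2$.

### 4.2. Common classes of weak classifiers.

*Decision stumps.* The stumps on $F$ features and their negatives form $2F$ chains ordered by threshold. Round the cumulative weights along each chain down to multiples of $\eta=t/(7F)$. At most $1/\eta$ weights remain nonzero, and the vote changes by at most $3\eta$ per chain. Hence $s(t)\le7F/t$, and Theorem 2 gives $O(F\epsilon^{-1}L^9)$ expected pivots.

*Low rank.* If $A$ has rank $d\ge1$, then $s(t)\le d$. The sampling argument of Lemma 2 gives $s(t)\le Ct^{-2}\log n$. Taking the geometric mean, $s(t)\le C\sqrt{d\log n}/t$. The expected number of pivots is therefore $O(\sqrt d\,\epsilon^{-1}L^{10})$.

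*Bounded VC dimension.* Let the classifiers take values $\pm1$ and have VC dimension at most a fixed $d\ge2$. We use the following result of [21]. Suppose that any $m$ sets of a finite set system divide its ground set into $O(m^d)$ classes. Then some subset of $O_d(t^{-2d/(d+1)}\log^C(2/t))$ elements approximates the density of every set within $t$.

Approximate a vote by a multiset of signed classifiers, and take this multiset as the ground set. Each example defines the set of classifiers voting $+1$ on it, and Sauer's lemma verifies the hypothesis. Applying the result with accuracy $t/8$, and using $s(t)\le N$ for $t<1/N$, we get

$$s(t)\le C_d\,t^{-2d/(d+1)}\log^Cn .$$

Theorem 2 then gives $O_d(\epsilon^{-2d/(d+1)}L^C)$ expected pivots.

## 5. CONCLUSION

One run of Lemke's method on a randomly modified polyhedron solves maximum margin boosting with a number of pivots comparable to the worst-case support size. Up to logarithms, this holds at every accuracy for matrices of comparable dimensions. It also holds for each negation-closed base class whose support profile follows a power law with exponent between one and two.

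Two questions remain. For very unequal $M$ and $N$, we do not know whether $M+N$ in Theorem 3 can be replaced by $\min(M,N)$. For the soft margin of [8] at a fixed $T$, our output is only guaranteed to be within $\epsilon/T+\log M$ of the optimum, and we have no matching pivot bound at higher accuracy.

## REFERENCES

[1] I. Adler. The equivalence of linear programs and zero-sum games. *International Journal of Game Theory*, 42:165–177, 2013.

[2] I. Adler and N. Megiddo. A simplex algorithm whose average number of steps is bounded between two quadratic functions of the smaller dimension. *Journal of the ACM*, 32:871–895, 1985.

[3] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.

[4] N. Alon, A. Gonen, E. Hazan, and S. Moran. Boosting simple learners. In *Proceedings of STOC*, 2021.

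[5] I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199:339–355, 1994.

[6] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: analyzing the simplex method by-the-book. arXiv:2510.21613.

[7] E. Bach and S. Huiberts. Optimal smoothed analysis of the simplex method. In *Proceedings of FOCS*, 2025.

[8] J. Choi, B. Jeong, Y. Park, J. Seo, and C. Min. An optimal boosting algorithm based on nonlinear conjugate gradient method. *J. KSIAM*, 22(1):1–13, 2018.

[9] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem*. Academic Press, 1992.

[10] A. Demiriz, K. P. Bennett, and J. Shawe-Taylor. Linear programming boosting via column generation. *Machine Learning*, 46:225–254, 2002.

[11] D. Gale, H. W. Kuhn, and A. W. Tucker. On symmetric games. In *Contributions to the Theory of Games I*. Princeton University Press, 1950.

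[12] B. Gärtner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25:569–590, 2001.

[13] M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18:53–58, 1995.

[14] A. J. Grove and D. Schuurmans. Boosting in the limit: maximizing the margin of learned ensembles. In *AAAI/IAAI*, pages 692–699, 1998.

[15] I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.

[16] J. Katzenelson. An algorithm for solving nonlinear resistor networks. *Bell System Technical Journal*, 44:1605–1620, 1965.

[17] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proceedings of STOC*, 2006.

[18] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2018.

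[19] C. E. Lemke. Bimatrix equilibrium points and mathematical programming. *Management Science*, 11:681–689, 1965.

[20] Y. Li and Y. Singer. The well tempered Lasso. arXiv:1806.03190.

[21] J. Matoušek, E. Welzl, and L. Wernisch. Discrepancy and approximations for bounded VC-dimension. *Combinatorica*, 13:455–466, 1993.

[22] R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10:6–38, 1995.

[23] S. Mizuno. $O(n^\rho L)$-iteration and $O(n^3L)$-operation potential reduction algorithms for linear programming. *Linear Algebra and its Applications*, 152:155–168, 1991.

[24] K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

[25] S. Zuyev. Stopping sets: gamma-type results and hitting properties. *Advances in Applied Probability*, 31:355–366, 1999.
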